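# Zero-Loss Potential Flows Are Optimal: A Short Proof from a Single Time Slice

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the zero-loss exactness theorem for Potential Matching Optimal Transport (PMOT), due to Zhang, Huang, Yu and Li. The theorem says that a regular potential flow with straight trajectories, the prescribed terminal law and fully supported intermediate laws recovers the optimal map and velocity for the cost $\|x-y\|^p$. Our proof freezes the potential at one time and minimizes one function over a ball. It uses no Hamilton–Jacobi equation, second derivatives or cyclical monotonicity, and it quotes no theorem of optimal transport. It also needs weaker hypotheses: a continuous spatial gradient replaces $C^2$ regularity, full support is required at only one time, and the source measure may be singular.

## 1 Introduction

A continuous normalizing flow moves one distribution to another along the solutions of an ODE (Chen et al., 2018). Many flows join the same two distributions, and several training objectives aim to select the one given by optimal transport (OT) (Onken et al., 2021; Liu, 2022).

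Zhang et al. (2026) proposed such an objective, PMOT, for the cost $\|x-y\|^p$ with $1<p<\infty$. Their main theorem states that, under regularity and support assumptions, a potential $\Phi$ with zero loss induces the optimal map $F_\Phi$ and the optimal velocity. Their proof derives a Hamilton–Jacobi equation and deduces cyclical monotonicity from it. It then invokes the sufficiency and uniqueness theorems of OT.

We show that these steps can be bypassed. Fix one time $\tau\in(0,1)$, put $\phi=\Phi(\tau,\cdot)$, and split the cost $c(x,y)=\|x-y\|^p/p$ as

$$
c(x,y)=\bigl[\tau c(x,y)+\phi(m)\bigr]+\bigl[(1-\tau)c(x,y)-\phi(m)\bigr],
\qquad m=(1-\tau)x+\tau y .
$$

The pair $(x,F_\Phi(x))$ minimizes the first bracket in $y$ and the second in $x$, so no coupling can cost less. To see that these minima are global, we minimize over a large ball. A minimizer on its boundary would produce a straight trajectory that passes through a fixed point faster than the velocity field there allows.

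The contributions of this paper are the following:

- We prove the PMOT exactness theorem in full, using only first-order calculus, Jensen's inequality and basic measure theory.
- The same proof weakens the regularity and support assumptions and removes the assumption of absolute continuity.

## 2 Preliminaries

### 2.1 The Static $p$-Cost Problem

Let $1<p<\infty$ and $q=p/(p-1)$. Let $\mu_0,\mu_1\in\mathcal P_p(\mathbb R^d)$, the set of probability measures with finite $p$-th moment, and let $\Pi(\mu_0,\mu_1)$ be the set of their couplings. Put

$$
L(w)=\frac{\|w\|^p}{p},\qquad c(x,y)=L(y-x),\qquad
\mathcal C=\inf_{\pi\in\Pi(\mu_0,\mu_1)}\int c\,\mathrm d\pi<\infty .
$$

The costs $c$ and $\|x-y\|^p$ have the same optimal couplings. The function $L$ is $C^1$ and strictly convex. Its gradient $\nabla L(w)=\|w\|^{p-2}w$ is a homeomorphism of $\mathbb R^d$ with inverse $\xi\mapsto\|\xi\|^{q-2}\xi$, where both maps send $0$ to $0$.

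### 2.2 The Benamou–Brenier Problem

The $p$-Benamou–Brenier problem (Benamou & Brenier, 2000; Ambrosio et al., 2008) is to minimize

$$
\mathcal A(\rho,v)=\int_0^1\!\!\int L(v(t,x))\,\rho_t(\mathrm dx)\,\mathrm dt
$$

over weak solutions of $\partial_t\rho_t+\nabla\cdot(\rho_tv)=0$ that join $\mu_0$ to $\mu_1$. We need only the easy inequality

$$
\inf\mathcal A\le\mathcal C, \tag{1}
$$

whose standard proof we recall. Take $(X,Y)\sim\pi\in\Pi(\mu_0,\mu_1)$ and an independent uniform time $T\in[0,1]$. Let $\rho_t$ be the law of $X_t=(1-t)X+tY$, and let $v(T,X_T)=\mathbb E[Y-X\mid T,X_T]$. The chain rule for test functions along $X_t$ gives the continuity equation, and Jensen's inequality gives $\mathcal A(\rho,v)\le\int c\,\mathrm d\pi$.

## 3 Exactness of Potential Matching

The definitions in Sections 3.1 and 3.2 are those of Zhang et al. (2026).

### 3.1 The Flow of a Potential

A potential $\Phi:[0,1]\times\mathbb R^d\to\mathbb R$ has velocity $v_\Phi=-\|\nabla_x\Phi\|^{q-2}\nabla_x\Phi$. Equivalently,

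$$
\nabla_x\Phi=-\nabla L(v_\Phi). \tag{2}
$$

One considers only potentials for which

$$
\dot z(t)=v_\Phi(t,z(t))\ \text{ for a.e. }t\in(0,1),\qquad z(0)=x \tag{3}
$$

has exactly one absolutely continuous solution $z_\Phi(\cdot,x)$ on $[0,1]$ for every $x\in\mathbb R^d$, with $z_\Phi$ jointly Borel. Write $F_\Phi=z_\Phi(1,\cdot)$ and $\rho^\Phi_t=z_\Phi(t,\cdot)_\#\mu_0$.

### 3.2 The Objective

The matching loss is

$$
\mathcal L_{\rm PM}(\Phi)=\int\!\!\int_0^1\bigl\|\nabla_x\Phi\bigl(t,(1-t)x+tF_\Phi(x)\bigr)+\nabla L\bigl(F_\Phi(x)-x\bigr)\bigr\|^2\,\mathrm dt\,\mu_0(\mathrm dx).
$$

Let $\mathcal D\ge0$ be a discrepancy that vanishes exactly when its two arguments agree. For weights $\lambda_{\rm PM},\lambda_{\rm term}>0$, set

$$
\mathcal L_{\rm PMOT}(\Phi)=\lambda_{\rm PM}\,\mathcal L_{\rm PM}(\Phi)+\lambda_{\rm term}\,\mathcal D(\rho_1^\Phi,\mu_1).
$$

Its domain $\operatorname{dom}(\mathcal L_{\rm PMOT})$ is the set of potentials as in Section 3.1 for which both terms are defined.

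### 3.3 Optimality at Zero Loss

**Theorem 3.1 (Exact recovery from one time slice).** *Let $p\in(1,\infty)$ and $\mu_0,\mu_1\in\mathcal P_p(\mathbb R^d)$. Suppose that $(\rho^\star,v^\star)=(\rho^{\Phi^\star},v_{\Phi^\star})$ solves the $p$-Benamou–Brenier problem for some $\Phi^\star\in\operatorname{dom}(\mathcal L_{\rm PMOT})$.*

*(i) The minimum of $\mathcal L_{\rm PMOT}$ is $0$, and $\Phi^\star$ attains it.*

*(ii) Let $\Phi$ be a global minimizer such that $\nabla_x\Phi$ is continuous on $(0,1)\times\mathbb R^d$ and $\operatorname{supp}\rho_\tau^\Phi=\mathbb R^d$ for some $\tau\in(0,1)$. Then $(\mathrm{Id},F_\Phi)_\#\mu_0$ is the only optimal coupling for the cost $\|x-y\|^p$. In particular, $F_\Phi$ is the unique optimal Monge map up to $\mu_0$-null sets. Moreover, $v_\Phi=v^\star$ holds $\mathrm dt\,\rho_t^\Phi(\mathrm dx)$-almost everywhere.*

The main theorem of Zhang et al. (2026) is the special case in which $\mu_0$ is absolutely continuous, $\Phi\in C^2((0,1)\times\mathbb R^d)$, and $\rho_t^\Phi$ has full support for every $t\in(0,1)$. Appendix A.1 contains the complete proof.

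**Remark 3.2.** As in the original theorem, no growth condition is imposed on $\Phi$, and no regularity is assumed at $t=0$ or $t=1$. The proof that a zero-loss potential induces the unique optimal coupling does not use $\Phi^\star$. Appendix A.2 discusses the hypotheses further.

## 4 Comparison with the Original Proof

We keep three routine parts of the original proof: the Jensen argument for (i), the observation that zero loss makes almost every trajectory straight, and the final identification of the velocities. Table 1 shows what replaces the rest.

**Table 1.** Ingredients of the two proofs.

| Task | Zhang et al. (2026) | Appendix A.1 |
|---|---|---|
| Use straightness | Material derivative of $v_\Phi$; positivity of the Hessian of $\lVert\xi\rVert^q$; a separate argument on $\{\nabla_x\Phi=0\}$; a gauge change; the Hamilton–Jacobi equation | Minimize one function over a ball |
| Prove optimality | Fenchel's inequality on truncated segments; cyclical monotonicity; the theorem that cyclically monotone plans are optimal | Add two inequalities and integrate |
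| Prove uniqueness | The uniqueness theorem for absolutely continuous $\mu_0$ | A gradient vanishes at a minimum |
| Relate static and dynamic costs | The Benamou–Brenier formula | Inequality (1) |

## 5 Related Work

**Straight flows and optimality.** The closest work is Zhang et al. (2026), whose theorem we reprove. Earlier, Liu (2022, Theorem 5.6) related straight potential flows to optimal couplings for convex costs. His argument also passes through the Hamilton–Jacobi equation, and it assumes $C^{2,1}$ regularity on the closed time interval. Hertrich et al. (2025) showed that a support assumption must be added, stated the corrected result for $p=2$, and conjectured that less smoothness suffices. Theorem 3.1 lowers the smoothness needed to pass from zero loss to optimality in the present setting.

A support condition at a single time already appears in Chambolle & Hertrich (2026, Theorem 16). Their result concerns $p=2$ and allows gradients in an $L^2$ sense. It assumes bounded marginal densities, an intermediate density with locally integrable reciprocal, and a coupling already known to be $N$-cyclically monotone for some $N\ge2$. These three rectified-flow results do not cover the PMOT theorem.

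**Classical tools.** The minimization in Step 2 of our proof is of Hopf–Lax type. Obtaining Kantorovich potentials from an intermediate-time potential, as in Step 3, is standard (Bernard & Buffoni, 2007; Villani, 2009, Chapter 7). Step 4 is the usual first-order argument for uniqueness (Gangbo & McCann, 1996). Minimizing over a ball and excluding its boundary by a Leray–Schauder condition is a device from critical point theory (Schechter, 1999; Precup, 2013). What is new, to our knowledge, is that straightness of the flow supplies this boundary condition directly, so that no PDE is needed.

## 6 Conclusion

Zero-loss exactness of PMOT follows from a first-order argument at one time. Straight trajectories force a global minimization property of the frozen potential, and this property gives both optimality and uniqueness. Like the original theorem, the result concerns exactly zero population loss and gives no estimate for small positive loss.

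## A Proof and Discussion of Theorem 3.1

### A.1 Proof of Theorem 3.1

**(i)** Let $z^\star$ and $F^\star$ be the flow and terminal map of $\Phi^\star$. The endpoint constraint says that $F^\star_\#\mu_0=\mu_1$. By (1), (3) and Jensen's inequality,

$$
\mathcal C\ge\mathcal A(\rho^\star,v^\star)=\int\!\!\int_0^1L\bigl(\partial_tz^\star(t,x)\bigr)\,\mathrm dt\,\mu_0(\mathrm dx)\ge\int c\bigl(x,F^\star(x)\bigr)\,\mu_0(\mathrm dx)\ge\mathcal C .
$$

Hence $F^\star$ induces an optimal coupling, and strict convexity of $L$ forces $\partial_tz^\star(t,x)=F^\star(x)-x$ almost everywhere. Integrating in time and using (3), we get

$$
v^\star\bigl(t,(1-t)x+tF^\star(x)\bigr)=F^\star(x)-x\qquad \mathrm dt\otimes\mu_0\text{-a.e.} \tag{4}
$$

By (2), the matching loss of $\Phi^\star$ vanishes, as does its terminal loss. The objective is nonnegative, so (i) follows.

**(ii)** By (i), $\Phi$ has zero loss. Write

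$$
v=v_\Phi,\qquad F=F_\Phi,\qquad u(x)=F(x)-x,\qquad \phi=\Phi(\tau,\cdot),\qquad V=v(\tau,\cdot).
$$

Then $F_\#\mu_0=\mu_1$, the field $v$ is continuous on $(0,1)\times\mathbb R^d$, and $\phi$ is $C^1$ with $\nabla\phi=-\nabla L(V)$.

**Step 1: A straight trajectory passes through every point at time $\tau$.** The integrand of $\mathcal L_{\rm PM}(\Phi)$ is continuous in $t\in(0,1)$. So there is a Borel set $E$ with $\mu_0(E)=1$ such that

$$
v\bigl(t,x+tu(x)\bigr)=u(x)\qquad\text{for all }x\in E,\ t\in(0,1). \tag{5}
$$

Uniqueness in (3) gives $z_\Phi(t,x)=x+tu(x)$ for $x\in E$. Since $\rho^\Phi_\tau$ has full support, the points $m=x+\tau u(x)$ with $x\in E$ are dense in $\mathbb R^d$. At these points (5) reads

$$
v\bigl(t,m+(t-\tau)V(m)\bigr)=V(m)\qquad\text{for all }t\in(0,1). \tag{6}
$$

By continuity, (6) holds for every $m\in\mathbb R^d$.

**Step 2: Minimization over a ball.** Fix $y\in\mathbb R^d$ and $s\in(0,1)\setminus\{\tau\}$, and put $h=\tau-s$, which may have either sign. We claim that $v(s,y)$ is a global minimizer of

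$$
f(w)=L(w)+\frac{\phi(y+hw)}{h}.
$$

Let $I\subset(0,1)$ be the compact interval with endpoints $s$ and $\tau$, and take any $R>\max_{t\in I}\|v(t,y)\|$. Let $w$ minimize $f$ on the closed ball of radius $R$ about the origin, and put $m=y+hw$. The ball is a sublevel set of $L$, so the Lagrange condition is

$$
\nabla f(w)=\nabla L(w)-\nabla L(V(m))=-\lambda\nabla L(w),
$$

where $\lambda\ge0$, and $\lambda=0$ if $\|w\|<R$. Therefore $V(m)=\kappa w$ with $\kappa=(1+\lambda)^{1/(p-1)}\ge1$.

The time $t=\tau-h/\kappa$ lies in $I$, and $m+(t-\tau)V(m)=y$. Thus (6) gives

$$
v(t,y)=\kappa w .
$$

It follows that $\|w\|\le\|v(t,y)\|<R$. Hence $\kappa=1$, $t=s$ and $w=v(s,y)$. Since $R$ can be arbitrarily large, the claim follows.

**Step 3: Optimality.** Split the cost as $c=A+B$, where

$$
\begin{aligned}
A(x,y)&=\tau\,c(x,y)+\phi\bigl((1-\tau)x+\tau y\bigr),\\
B(x,y)&=(1-\tau)\,c(x,y)-\phi\bigl((1-\tau)x+\tau y\bigr).
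\end{aligned}
$$

Let $x\in E$ and $u=u(x)$. By (5), $v(s,x+su)=u$, so Step 2 at the point $x+su$ gives

$$
L(u)+\frac{\phi(x+\tau u)}{\tau-s}\le L(w)+\frac{\phi\bigl(x+su+(\tau-s)w\bigr)}{\tau-s}\qquad\text{for all }w\in\mathbb R^d .
$$

First take $w=y'-x$ and let $s\to0$. Then take $w=F(x)-x'$ and let $s\to1$. These limits use only the continuity of $\phi$. After multiplication by $\tau$ and $1-\tau$ respectively, they give

$$
A(x,F(x))\le A(x,y'),\qquad B(x,F(x))\le B(x',F(x))\qquad\text{for all }x',y'\in\mathbb R^d. \tag{7}
$$

For one fixed $x\in E$, the first inequality bounds $\phi$ from below and the second bounds it from above, so that $|\phi(m)|\le K(1+\|m\|^p)$ for some constant $K$. Hence $A$ and $B$ are integrable under every coupling of $\mu_0$ and $\mu_1$.

Put $a(x)=\inf_yA(x,y)$ and $b(y)=\inf_xB(x,y)$. These functions are upper semicontinuous, hence Borel. By (7), $a(x)=A(x,F(x))$ and $b(F(x))=B(x,F(x))$ for $x\in E$. Since $F_\#\mu_0=\mu_1$, we have $a\in L^1(\mu_0)$ and $b\in L^1(\mu_1)$, and every $\pi\in\Pi(\mu_0,\mu_1)$ satisfies

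$$
\int c\,\mathrm d\pi=\int(A+B)\,\mathrm d\pi\ \ge\ \int a\,\mathrm d\mu_0+\int b\,\mathrm d\mu_1=\int c(x,F(x))\,\mu_0(\mathrm dx). \tag{8}
$$

So $F$ induces an optimal coupling.

**Step 4: Uniqueness.** If $\pi$ is optimal, then (8) is an equality, so $y$ minimizes $A(x,\cdot)$ for $\pi$-almost every $(x,y)$. For such a pair, with $m=(1-\tau)x+\tau y$,

$$
0=\nabla_yA(x,y)=\tau\bigl[\nabla L(y-x)-\nabla L(V(m))\bigr].
$$

Thus $V(m)=y-x$. By (6), the segment $t\mapsto x+t(y-x)$ solves (3), and so $y=F(x)$. This proves $\pi=(\mathrm{Id},F)_\#\mu_0$.

In particular, $F^\star=F$ holds $\mu_0$-almost everywhere. By (4) and (5), both $v^\star$ and $v$ equal $u(x)$ at $(t,z_\Phi(t,x))$ for $\mathrm dt\otimes\mu_0$-almost every $(t,x)$. Pushing forward gives $v=v^\star$ almost everywhere with respect to $\mathrm dt\,\rho_t^\Phi(\mathrm dx)$. ∎

### A.2 The Role of the Regularity and Support Assumptions

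Nothing in this subsection is needed for Theorem 3.1.

**Regularity: $C^2$ can fail for two Gaussians.** Let $1<p<2$, $\mu_0=\mathcal N(0,I_d)$ and $\mu_1=\mathcal N(0,4I_d)$, and take

$$
\Phi(t,y)=-\frac{\|y\|^p}{p\,(1+t)^{p-1}} .
$$

Then $v_\Phi(t,y)=y/(1+t)$ and $z_\Phi(t,x)=(1+t)x$. The loss is zero, every $\rho_t^\Phi$ has full support, and $\nabla_x\Phi$ is continuous. So Steps 1–4 apply, although $\Phi$ is not $C^2$ at $y=0$.

By Step 4, any other potential with these three properties also has terminal map $x\mapsto2x$ almost everywhere. By (5) and continuity, it has the same spatial gradient on $(0,1)\times\mathbb R^d$. For these marginals, therefore, no minimizer meets the hypotheses of the original theorem.

**Support: one interior time cannot be reduced to none.** Zhang et al. (2026, Appendix A.2, Counterexample 1) construct a smooth zero-loss potential whose terminal map is not optimal; see also Hertrich et al. (2025, Section 4.1). In that example no $\rho^\Phi_t$ has full support. Our proof uses the support assumption only once, to extend (6) to every $m\in\mathbb R^d$. The extension is needed because the point $m$ selected in Step 2 is not known in advance to lie on a trajectory issued from $E$.
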